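# Invariant balls and a short convergence proof for the Halpern-type proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Boikanyo and Moroşanu (Optim Lett 4:635–641, 2010) proved that the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)(I+\beta_nA)^{-1}x_n+e_n$ converges strongly to the zero of $A$ nearest to $u$. Here $A$ is a maximal monotone operator on a Hilbert space with at least one zero, $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n\to\infty$, and the error norms are summable or $o(\alpha_n)$. This note gives a short proof of their theorem. The exact iteration maps are contractions, and each ball centred at the nearest zero is eventually invariant under them. Hence the distance from the iterates to such a ball tends to zero. No preliminary bound on the iterates is needed, and both kinds of errors are treated at once. With one more term in one inequality, the argument also works when $\beta_n\to\infty$ is replaced by $\alpha_n/\beta_n^2\to0$.

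**Keywords** Proximal point algorithm · Halpern iteration · Monotone operator · Invariant ball · Strong convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $A:D(A)\subset H\to H$ is a possibly multivalued maximal monotone operator. Thus

$$\langle y-y',v-v'\rangle\ge0\quad\text{whenever } v\in Ay,\ v'\in Ay',$$

and no proper extension of $A$ has this property. We assume that the closed convex set $F:=A^{-1}(0)$ is nonempty, and we write $P_Fu$ for its point nearest to $u\in H$.

Two textbook facts will be used (see, e.g., [2]). First, for $\beta>0$ the resolvent $J_\beta:=(I+\beta A)^{-1}$ is a nonexpansive map of $H$ into itself that fixes every point of $F$. By its definition, $(z-J_\beta z)/\beta\in A(J_\beta z)$ for all $z\in H$. Second,

$$v_n\in Ay_n,\quad y_n\rightharpoonup y,\quad \|v_n\|\to0\quad\Longrightarrow\quad y\in F. \tag{1}$$

To see (1), pass to the limit in $\langle y_n-y',v_n-v'\rangle\ge0$ for each $v'\in Ay'$ and use maximality.

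The proximal point algorithm of Rockafellar [9] converges weakly, but by Güler's example [4] it need not converge in norm. Kamimura and Takahashi [6] and Xu [11] obtained strong convergence by combining it with Halpern's iteration [5]. Given $u,x_0\in H$, parameters $\alpha_n\in(0,1)$ and $\beta_n>0$, and errors $e_n\in H$, the resulting scheme is

$$x_{n+1}=T_nx_n+e_n,\qquad T_nx:=\alpha_nu+(1-\alpha_n)J_{\beta_n}x,\qquad n\ge0. \tag{2}$$

Those papers treat $\beta_n\to\infty$ and summable errors. Boikanyo and Moroşanu [3] showed that errors with $\|e_n\|/\alpha_n\to0$ are also admissible, and asked whether $\{\beta_n\}$ may be bounded. Affirmative answers were given by Yao and Shahzad [12] and by Wang and Cui [10].

With $q:=P_Fu$, the established argument runs as follows (see [3,11] and the outline in [8, Sect. 2]). One proves that $\{x_n\}$ is bounded. One then shows that $\limsup\langle u-q,x_n-q\rangle\le0$, using the variational characterization of $q$. Finally, one derives a recursion for $\|x_n-q\|^2$ and applies Xu's lemma on real sequences [11, Lemma 2.5]. In [3], the first and last stages are carried out separately for each kind of error. Pinto [8] removed weak compactness from this scheme in a longer, quantitative analysis. For $\liminf\beta_n>0$, the proof in [10] adds a case distinction based on Maingé's subsequence lemma [7].

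The purpose of this note is to replace that scheme by one property of the maps $T_n$. The usual boundedness argument amounts to the fact that balls centred at $q$ of radius at least $\|u-q\|$ are invariant under every $T_n$. We show that, when $\alpha_n\to0$ and $\beta_n\to\infty$, *every* ball centred at $q$ is invariant for large $n$. This statement involves neither the iterates nor the errors, and the theorem of [3] follows from it by the triangle inequality and an induction.

The use of weak cluster points below is standard, and the closing induction is the familiar one behind Xu's lemma. It is written out in full. The idea of examining only steps that move away from the solution underlies [7], and a level-crossing form of it appears in [1, Lemma 3.1]. There it is applied along one sequence, whereas here it is applied to a whole ball.

## 2 Main result

Since $J_{\beta_n}$ is nonexpansive, the maps in (2) satisfy

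$$\|T_nx-T_nx'\|\le(1-\alpha_n)\|x-x'\|\quad\text{for all }x,x'\in H. \tag{3}$$

**Lemma 1** *Let $\alpha_n\to0$ and $\beta_n\to\infty$, and let $B$ be the closed ball with centre $q=P_Fu$ and radius $r>0$. Then $T_n(B)\subset B$ for all sufficiently large $n$.*

*Proof* Suppose that for infinitely many $n$ there is $z_n\in B$ with $T_nz_n\notin B$, and consider only these $n$. The point $y_n:=J_{\beta_n}z_n$ lies in $B$, because $J_{\beta_n}$ is nonexpansive and fixes $q$. Expanding the square gives

$$r^2<\|T_nz_n-q\|^2=\alpha_n\|u-q\|^2+(1-\alpha_n)\|y_n-q\|^2-\alpha_n(1-\alpha_n)\|u-y_n\|^2. \tag{4}$$

Using $\|y_n-q\|\le r$ and dividing by $\alpha_n$, we get

$$(1-\alpha_n)\|u-y_n\|^2<\|u-q\|^2-r^2. \tag{5}$$

A subsequence of $\{y_n\}\subset B$ converges weakly to some $y$. Since $Ay_n\ni(z_n-y_n)/\beta_n\to0$, (1) shows that $y\in F$. By (5) and the weak lower semicontinuity of the norm, $\|u-y\|^2\le\|u-q\|^2-r^2$. This is impossible, as $q$ is the point of $F$ nearest to $u$. □

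We can now prove the theorem of Boikanyo and Moroşanu [3, Theorem 1].

**Theorem 1** *Let $A$ be maximal monotone with $F=A^{-1}(0)\ne\emptyset$. Let $\alpha_n\in(0,1)$ and $\beta_n>0$ satisfy $\alpha_n\to0$, $\sum_{n=0}^\infty\alpha_n=\infty$ and $\beta_n\to\infty$. Suppose that one of the following holds:*

(i) $\sum_{n=0}^\infty\|e_n\|<\infty$;

(ii) $\|e_n\|/\alpha_n\to0$.

*Then, for all $u,x_0\in H$, the sequence $\{x_n\}$ defined by (2) converges strongly to $q=P_Fu$.*

*Proof* Fix $r>0$, let $B$ be as in Lemma 1, and put $d_n:=\operatorname{dist}(x_n,B)$.

*Step 1: A recursion for $d_n$.* Let $p_n$ be the point of $B$ nearest to $x_n$. For large $n$ we have $T_np_n\in B$ by Lemma 1, so (3) gives

$$d_{n+1}\le\|T_nx_n+e_n-T_np_n\|\le(1-\alpha_n)d_n+\|e_n\|. \tag{6}$$

*Step 2: Passing to the limit.* Under either (i) or (ii), the numbers $c_n:=\max\{\|e_n\|-r\alpha_n,0\}$ are summable. Choose $N$ such that (6) holds for $n\ge N$ and $\sum_{n\ge N}c_n\le r$. For $n\ge N$ we have $d_{n+1}-r\le(1-\alpha_n)(d_n-r)+c_n$, and by induction

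$$d_{n+1}-r\le d_N\prod_{k=N}^{n}(1-\alpha_k)+\sum_{k=N}^nc_k .$$

The product tends to zero because $\sum\alpha_k=\infty$. Hence

$$\limsup_{n\to\infty}\|x_n-q\|\le r+\limsup_{n\to\infty}d_n\le3r,$$

and $r>0$ was arbitrary. □

## 3 Concluding remarks

The assumption $\beta_n\to\infty$ was used only once, to get $(z_n-y_n)/\beta_n\to0$ in Lemma 1. A sharper bound for $\|y_n-q\|$ in (4) gives this under a weaker assumption.

**Corollary 1** *Lemma 1 and Theorem 1 remain true if $\beta_n\to\infty$ is replaced by $\alpha_n/\beta_n^2\to0$, all other hypotheses being kept. In particular, it suffices that $\liminf\beta_n>0$.*

*Proof* In the proof of Lemma 1, monotonicity gives $\langle z_n-y_n,y_n-q\rangle\ge0$, so that $\|y_n-q\|^2\le r^2-\|z_n-y_n\|^2$. Inserting this in (4), we obtain

$$(1-\alpha_n)\left(\|u-y_n\|^2+\frac{\|z_n-y_n\|^2}{\alpha_n}\right)<\|u-q\|^2-r^2 .$$

Thus (5) still holds, and $\|z_n-y_n\|/\beta_n=O(\sqrt{\alpha_n}/\beta_n)\to0$. The rest of both proofs is unchanged. □

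The case $\liminf\beta_n>0$ is known from [10]. Here it needs no separate treatment of monotone and non-monotone behaviour of $\|x_n-q\|$. It also answers the question raised in [3]. Given any errors with $\|e_n\|\to0$ and any constant $\beta_n=\beta>0$, one may adapt the choice made in [3] and take

$$\alpha_n=\min\left\{\frac12,\ \sqrt{\|e_n\|}+\frac1{n+2}\right\}.$$

Then $\alpha_n\to0$, $\sum\alpha_n=\infty$ and (ii) holds, so $x_n\to P_Fu$. Corollary 1 also allows $\beta_n\to0$, for example with $\alpha_n=1/(n+2)$ and $\beta_n=(n+1)^{-1/3}$.

For general monotone operators, the invariance property in Lemma 1 cannot hold under a weaker condition than $\alpha_n/\beta_n^2\to0$. Take $H=\mathbb C$, viewed as a real Hilbert space, $Ax=ix$ and $u=1$, so that $q=0$. For $0<r<1$, the set $T_n(B)$ is the disc with centre $\alpha_n$ and radius

$$\frac{(1-\alpha_n)r}{\sqrt{1+\beta_n^2}}\ \ge\ (1-\alpha_n)\,r\left(1-\frac{\beta_n^2}{2}\right).$$

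The inclusion $T_n(B)\subset B$ therefore forces $\alpha_n/\beta_n^2\le r/(2(1-r))$. If all these balls are eventually invariant, then $\alpha_n/\beta_n^2\to0$. This marks the limit of the method. It does not show that the condition is necessary for the convergence of $\{x_n\}$.
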